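\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Entropy growth and the lifetime of information\\ in typical classical Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time evolution of coarse-grained entropy for Hamiltonians $|p|^2/2+V(q)$ with $N\ge2$ degrees of freedom and compact energy surfaces. The results hold for almost every smooth potential, in the sense of an arbitrarily small random perturbation of any given one, and for almost every energy. Divide the energy surface into cells of side $2^{-n}$, start from the cell of a typical point, and let $h$ be the sum of the positive Lyapunov exponents of that point, in bits. As $n\to\infty$, at integer times $t$ proportional to $n$, the entropy is $\min\{ht,(2N-1)n\}+o(n)$ in probability. Where $h>0$, the total variation distance to the equilibrium of the ergodic component, at the same resolution, falls from one to zero at the time $(1+o(1))(2N-1)n/h$. This proves the law of entropy growth proposed by Latora and Baranger, for typical potentials and in the limit of fine resolution. We assume neither ergodicity nor the absence of zero exponents.
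\end{abstract}

\section{Introduction}

The Gibbs entropy of an isolated Hamiltonian system is constant. Entropy grows only when the state is described with finite precision, and its growth then measures how fast the information in that description is lost. Kim \cite{Kim} asked how far this information can be kept under a fixed partition of phase space. That paper isolated the information capacity needed to keep it, and built a computable system on an unbounded phase space whose capacity outgrows every recursive function. This leaves the question for ordinary confined systems. If we know $n$ bits of each coordinate, how much do we know at time $t$, and when does our knowledge run out?

Physicists have long expected a simple answer. Shaw \cite{Shaw} and Farmer \cite{Farmer} argued that information decays linearly, at the Kolmogorov--Sinai rate. Latora and Baranger \cite{LB} proposed, on numerical evidence, that the entropy of a small initial cell grows at this rate and then levels off at equilibrium. Falcioni, Palatella and Vulpiani \cite{FPV} disputed this. They pointed out that the usual linearized argument fails once the cell has reached macroscopic length, and they found other behavior at finite resolution in intermittent and weakly coupled systems.

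The closest rigorous results concern special models. Fannjiang and Wo{\l}owski \cite{FW} expressed the dissipation time of noisy toral automorphisms through a ratio of dimension to entropy. For nonlinear Anosov maps its logarithmic order was found in \cite{FNW}. Bordenave, Caputo and Salez \cite{BCS} proved an abrupt convergence, or cutoff, at the entropic time for random sparse Markov chains. For general smooth systems, Pesin \cite{Pesin} proved that ergodic components have positive measure if the Lyapunov exponents do not vanish. Ergodicity has been proved for $C^1$-generic conservative diffeomorphisms \cite{ACW,Gen}, and the second of these papers uses independent random perturbations in balls of different radii. These ergodic theorems do not give the time needed to reach equilibrium at a given resolution.

Here we prove the linear law, up to saturation, and the cutoff at its end, for almost every potential and any number $N\ge 2$ of degrees of freedom. Only the potential is perturbed, as in Ma\~n\'e's notion of genericity \cite{Mane}, and ``almost every'' follows the idea of prevalence \cite{HSY}.

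The proof regards the potential as a sum of many small independent pulses. If many different orbits connect two cells, they pass through different pulses. A law of large numbers then allows us to draw one pulse on each orbit afresh, and this erases the fine details of the state. If few orbits connect the cells, then the final cell still records nearly all the information that the dynamics has produced. These two cases are the two branches of the law.

\section{Entropy and information under a fixed partition}

Let $Q$ be a smooth submanifold of $\R^D$ of dimension $N\ge2$, without boundary and closed as a subset. A state is a point $x=(q,p)\in\R^{2D}$ with $p$ tangent to $Q$ at $q$, and $H=|p|^2/2+V(q)$. Fix any smooth $V_0:Q\to\R$ with compact sublevel sets. This includes confining potentials on $\R^N$ and, by Nash's embedding theorem, all smooth potentials on closed Riemannian manifolds.

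Put $\varrho=4D$. Let $\Phi(u)=\exp(-1/(\varrho^2-|u|^2))$ for $u\in\R^D$ with $|u|<\varrho$, and $\Phi(u)=0$ otherwise. For any $\gamma>0$ define
\begin{equation}\label{V}
V_\omega(q)=V_0(q)+\gamma\sum_{j\ge1}2^{-j^2}\sum_{z\in\Z^D}(\Phi P_{j,z})(2^jq-z).
\end{equation}
The $P_{j,z}$ are polynomials of degree at most two. Their coefficients, together denoted by $\omega$, are independent and have a common smooth density with compact support. Each derivative of $V_\omega-V_0$ is $O(\gamma)$, uniformly in $\omega$. The potential is drawn once, and the dynamics is deterministic.

By Sard's theorem, for almost every $E>\min V_\omega$ the set $\Sigma=\{H=E\}$ is a compact manifold without equilibria, of dimension
\[
d=2N-1 .
\]
Its Liouville measure is $m_E=|p|^{N-2}\,dq\,d\Omega$, where $d\Omega$ is the area element of the direction $p/|p|$. Let $m$ be $m_E$ normalized to mass one. We write $\phi_t$ for the flow and $x_t=\phi_tx$. Logarithms have base two. Let $h(x)$ be the sum of the positive Lyapunov exponents of $x$, with multiplicity, and put $\Sigma_+=\{h>0\}$. By Pesin's formula, $h(x)$ is the Kolmogorov--Sinai entropy of the ergodic component of $x$.

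An \emph{$n$-cell} is the intersection of $\Sigma$ with a half-open dyadic cube of side $2^{-n}$. We write $[x]_n$ for the $n$-cell of $x$, and we ignore cells of measure zero. There are $O(2^{dn})$ cells, each of measure $O(2^{-dn})$. The probability of going from $C$ to $C'$, and the entropy of the evolved cell of $x$, are
\[
a_t(C,C')=\frac{m(C'\cap\phi_tC)}{m(C)},\qquad
S_n(t,x)=-\sum_{C'}a_t([x]_n,C')\log a_t([x]_n,C').
\]

\begin{theorem}[Entropy growth]\label{T1}
For almost every $\omega$ and almost every $E>\min V_\omega$ the following holds. If $t=t(n)$ are integers and $t/n\to s\in(0,\infty)$, then both
\[
-\frac1n\log a_t([x]_n,[x_t]_n)\qquad\text{and}\qquad\frac1nS_n(t,x)
\]
converge in $L^1(m)$ to $\min\{s\,h(x),\,2N-1\}$.
\end{theorem}

For an initial density $\rho$ on $\Sigma$, the increase of information capacity considered in \cite{Kim} is the average of $S_n$. It is therefore
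\[
\int S_n(t,x)\rho\,dm=n\int\min\{sh,d\}\,\rho\,dm+o(n).
\]
Under $m$, the mutual information between the initial and the final cell is $n\int(d-sh)^+dm+o(n)$. These formulas still allow $o(n)$ bits to survive saturation. The next theorem shows that, outside a set of vanishing probability, only the name of the ergodic component survives.

\begin{theorem}[Lifetime of information]\label{T2}
For almost every $\omega$ and almost every $E>\min V_\omega$, the set $\Sigma_+$ is, up to a null set, a union of at most countably many ergodic components of positive measure. Let $\Gamma$ be one of them, let $h_\Gamma$ be the value of $h$ on it, and put
\[
t_*=\frac{(2N-1)\,n}{h_\Gamma},\qquad
\delta_n(t,x)=\frac12\sum_{C'}\left|a_t([x]_n,C')-\frac{m(C'\cap\Gamma)}{m(\Gamma)}\right| .
\]
Then for every $\eps\in(0,1)$, with $t$ ranging over integers,
\[
\lim_{n\to\infty}\ \sup_{0\le t\le(1-\eps)t_*}\int_\Gamma(1-\delta_n(t,x))\,dm=0,\qquad
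\lim_{n\to\infty}\ \sup_{t\ge(1+\eps)t_*}\int_\Gamma\delta_n(t,x)\,dm=0 .
\]
\end{theorem}

If $\lambda_1$ is the largest exponent, the linearized argument ends at time $n/\lambda_1$. Since $h\le(N-1)\lambda_1$, this is less than half of $t_*$.

Some potentials must be excluded. On a product of two closed hyperbolic surfaces with $V=0$ we have $h>0$, but a second conserved energy confines the image of a cell to $O(2^{(d-1)n})$ cells forever. Also, the theorems do not assert that $m(\Sigma_+)>0$. They describe whatever chaotic region is present. On a closed manifold of negative curvature, for instance, $m(\Sigma_+)=1$ for every potential at all high energies.

\section{Ergodic theory preliminaries}

This section holds for every potential at a regular energy. It also applies to the reversed flow $\phi_{-t}$, which has the same function $h$. The map $R(q,p)=(q,-p)$ preserves $m$ and $h$ and satisfies $R\phi_t=\phi_{-t}R$.

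We identify measurable partitions of $\Sigma$ with random variables. The information function $I(X|Y)(x)$ is minus the logarithm of the conditional probability of the value $X(x)$ given $Y(x)$. It obeys the chain rule $I(X,X'|Y)=I(X|Y)+I(X'|X,Y)$. Suppose that $X$ has countably many values given $Y$, and that $\mathsf q(\cdot|Y)$ is a subprobability on them. Markov's inequality gives
\begin{equation}\label{code}
m\{I(X|Y)>-\log\mathsf q(X|Y)+\lambda\}\le2^{-\lambda}.
\end{equation}
So the following rules hold up to an error $O(\lambda)$, outside a set of measure $O(2^{-\lambda})$.
\begin{enumerate}
\item[(i)] Further conditioning does not increase $I(X|Y)$.
\item[(ii)] $I(X|Y)\le\log M$ wherever $X$ belongs to a list of $M$ values determined by $Y$.
\item[(iii)] Adding a variable with $M$ values to $X$ or to $Y$ changes $I(X|Y)$ by at most $\log M$.
\end{enumerate}

We use the following standard result \cite{Pesin,LS,BP}.

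\begin{theorem}[Pesin; Ledrappier and Strelcyn]\label{PLS}
Almost every $x\in\Sigma_+$ lies on an immersed $C^1$ unstable manifold $W^u(x)$. Its dimension $u(x)$ is the number of positive exponents, and $D\phi_{-t}$ contracts its tangent vectors exponentially, uniformly on compact subsets. There is a measurable partition $\eta$, equal to the partition into points off $\Sigma_+$, with these properties. For almost every $x\in\Sigma_+$ the atom $\eta(x)$ lies in $W^u(x)$, and its conditional measure is absolutely continuous with respect to the volume of $W^u(x)$. The partitions $\eta_t=\phi_{-t}\eta$, $t\in\Z$, increase with $t$. Finally, $\int I(\eta_1|\eta)\,dm<\infty$ and $I(\eta_t|\eta)/t\to h$ almost everywhere.
\end{theorem}

The last statement is the computation behind the entropy formula in \cite{LS}: up to a measurable coboundary, $I(\eta_1|\eta)$ is the logarithm of the unstable Jacobian. The exponents of a Hamiltonian flow come in opposite pairs and one pair is zero, so $u\le N-1$.

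Write $X_t=[x_t]_n$. Absolute continuity gives
\begin{equation}\label{dim}
I(X_0|\eta)/n\to u\quad\text{almost everywhere},
\end{equation}
where $u=0$ off $\Sigma_+$. The upper bound in Theorem \ref{T1} follows from Ruelle's argument \cite{Ruelle}.

\begin{lemma}\label{upper}
If $n\to\infty$ and $0\le t=O(n)$, then $I(X_t|X_0)\le\min\{ht,dn\}+o(n)$ in probability.
\end{lemma}

\begin{proof}
The bound $dn$ is rule (ii). Fix an integer $\Theta$, and let $\Lambda_\Theta(x)$ be the product of those singular values of $D\phi_\Theta$ on $T_x\Sigma$ that exceed one. For large $n$, the set $\phi_\Theta[x]_n$ meets at most $c_0\Lambda_\Theta(x)$ cells, with $c_0$ independent of $\Theta$. Apply (\ref{code}) to $(X_\Theta,X_{2\Theta},\dots,X_t)$, with $\mathsf q$ choosing each cell uniformly among the possible successors of the previous one. In probability,
\[
I(X_t|X_0)\le\sum_{0\le i<t/\Theta}\log\bigl(c_0\Lambda_\Theta(x_{i\Theta})\bigr)+o(n).
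\]
Now let $\Theta\to\infty$. By Oseledets' theorem $\Theta^{-1}\log(c_0\Lambda_\Theta)\to h$ in $L^1$.
\end{proof}

For a finite partition $\xi$ and an interval $J=[a,a']$ with integer ends, let $\xi_J=(\xi(x_i))_{a\le i<a'}$ be the itinerary during $J$.

\begin{lemma}\label{lower}
There is a sequence of finite partitions $\xi$ with null boundaries, and there are $\phi_1$-invariant functions $h_\xi$ tending to $h$ almost everywhere along this sequence, such that for each $\xi$, as $t\to\infty$,
\begin{equation}\label{La}
I(\xi_{[0,t]})\ge h_\xi t-o(t)\quad\text{almost everywhere}.
\end{equation}
If also $n=O(t)$, then in probability
\begin{align}
I(\xi_{[0,t]}|X_0)&\ge h_\xi t-(N-1)n-o(t),\label{Lb}\\
I(\xi_{[0,t]},X_t|X_0)&\ge h_\xi t-o(t).\label{Lc}
\end{align}
The same bounds hold for the reversed flow.
\end{lemma}

\begin{proof}
Put $\psi_\xi=I(\eta_1|\eta,\xi)$. Since $I(\eta_1|\eta)$ is integrable, $\int\psi_\xi\,dm\to0$ as $\xi$ increases to the partition into points. Choose the sequence so that these integrals are summable for both directions of time. Let $h_\xi$ be $h$ minus the larger of the two Birkhoff averages.

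For any variable $W$ with finitely many values, the chain rule gives
\[
I(\xi_{[0,t]},W|\eta)\ge I(\eta_t|\eta)+I(W|\eta_t)-I(\eta_t|\eta,\xi_{[0,t]},W).
\]
Apply (\ref{code}) to the last term, with $\mathsf q$ the product of the conditional probabilities of $\eta_{i+1}$ given $\eta_i$ and $\xi(x_i)$. Outside a set of measure $2^{-\sqrt t}$ that term is at most $\sum_{i<t}\psi_\xi(x_i)+\sqrt t$. Hence
\[
I(\xi_{[0,t]},W|\eta)\ge h_\xi t+I(W|\eta_t)-o(t).
\]
With $W$ constant, rule (i) gives (\ref{La}). Rule (i) and the chain rule also give
\[
I(\xi_{[0,t]},W|X_0)\ge I(\xi_{[0,t]},W|\eta)-I(X_0|\eta)-o(t).
\]
With $W$ constant, (\ref{dim}) now gives (\ref{Lb}). For (\ref{Lc}) take $W=X_t$. By (\ref{dim}) and invariance, both $I(X_t|\eta_t)$ and $I(X_0|\eta)$ equal $un+o(t)$ in probability.
\end{proof}

We also need that chaotic orbits do not return too closely. Let $G_\eps$ be the closed set of points $x$ such that, for all real $s\ne0$,
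\[
|x_s-x|\ge\eps\min\{|s|,s^{-2}\},\qquad|x_s-Rx|\ge\eps\min\{1,s^{-2}\}.
\]

\begin{lemma}\label{return}
Almost every point of $\Sigma_+$ belongs to some $G_\eps$.
\end{lemma}

\begin{proof}
The Hamiltonian vector field $v$ is not contracted, so it is nowhere tangent to an unstable manifold. Cover such a manifold by countably many small discs, in each of which all chords make an angle with $v$ that is bounded below. Fix one disc, a small $\delta>0$, and $\iota\in\{\mathrm{id},R\}$.

Let $y,y'$ lie in the disc, and let $s,s'\in[i,i+1]$ with $|s-s'|\le\delta$. Suppose that $|\iota y_{-s}-y|$ and $|\iota y'_{-s'}-y'|$ are at most $i^{-2}$. As $i\to\infty$, contraction gives
\[
y'-y=\pm(s-s')\bigl(v(y)+O(\delta)\bigr)+o(|y'-y|)+O(i^{-2}).
\]
The angle condition forces $|y'-y|=O(i^{-2})$. So the points of the disc that have such a return with $s\in[i,i+1]$ have volume $O(i^{-2})$. The Borel--Cantelli lemma and absolute continuity give both inequalities for large negative times. The symmetry $R$ gives them for large positive times.

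In particular almost no $x\in\Sigma_+$ is periodic. If $x_s=Rx$, then $x_{s/2}$ has $p=0$. This condition defines a submanifold of $\Sigma$ of codimension $N\ge2$, which almost every orbit avoids. Compactness and $v\ne0$ now handle bounded $s$.
\end{proof}

\section{Redrawing one pulse of the potential}

We work with the terms of one \emph{level} $j$ in (\ref{V}), always with $j$ large. Put
\[
r=2^{-j},\qquad\beta=r^{1/4},\qquad\kappa=2^{-\sqrt j},\qquad T=j^{10000}.
\]
Every power of $T$ is small compared with $1/\kappa$, and every power of $1/\kappa$ is small compared with $1/r$. The pulses of level $j$ are supported in closed balls $b$ of radius $\varrho r$ with centers in $r\Z^D$. Let $\omega_b$ be the coefficient vector of the pulse in $b$.

Cut $\R^{2D}$ into \emph{blocks}, the cubes of a grid of side $r$. We choose the origin of this grid uniformly in $r^2\Z^{2D}\cap[0,r)^{2D}$, independently of $\omega$. This choice is auxiliary and does not enter the theorems. Let $(q_0,p_0)$ be the lowest corner of the block of $x$. We call $x$ \emph{admissible} if $|p_0|\ge\kappa$ and the dyadic cube of side $r^2$ containing $x$ does not touch the boundary of the block.

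For admissible $x$ put $e=p_0/|p_0|$ and $\Delta=4\varrho r/|p_0|$. Let $b(x)$ be a ball whose center is nearest to $q_0+2\varrho re$, chosen as a function of the block. Accelerations are bounded, so the position at time $s\in[0,\Delta]$ is $q+sp_0+O(r^2/\kappa^2)$. Thus the orbit starts behind $b(x)$, passes within $(\varrho/2+o(1))r$ of its center, and is beyond it at time $\Delta$. Moreover, for a constant $c>0$,
\begin{equation}\label{mono}
p(x_s)\cdot e\ge\kappa/2\qquad\text{for }|s|\le c\kappa .
\end{equation}

Let $\omega'$ be obtained from $\omega$ by drawing $\omega_{b(x)}$ afresh, and let $\phi'$ be its flow. Let $K(x,\cdot)$ be the law of $\phi_{-\Delta}\phi'_\Delta x$, with $\omega$ fixed. Put $K(x,\cdot)=0$ if $x$ is not admissible. Let $K_n(x,\cdot)$ be the $m$-average of $K(x',\cdot)$ over $x'\in[x]_n$. This kernel remembers only the $n$-cell of $x$.

\begin{lemma}\label{kernel}
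$K$ is a kernel on $\Sigma$, and $mK_n=mK\le m$. If $n\ge j^3$, the total variation distance between $K(x,\cdot)$ and $K_n(x,\cdot)$ is at most $r$.
\end{lemma}

\begin{proof}
Outside $b(x)$ the two potentials agree, and so do their energy surfaces and Liouville measures. The passage begins and ends outside $b(x)$. So for fixed $\omega'$, the map $\phi_{-\Delta}\phi'_\Delta$ sends the admissible points of a block injectively into $\Sigma$ and preserves measure. It moves points by $O(2^{j-j^2})<r^2$, so they stay in their block. This proves the first statement.

For the second, rescale positions by $1/r$ about the center of $b(x)$, and velocities by $1/|p_0|$. The passage now takes the time $\sigma_1=4\varrho$. The pulse becomes $W=\Phi P$, where $P$ has the coefficient vector $\theta=\alpha\omega'_b$ and $\alpha=\gamma2^{-j^2}/|p_0|^2$. All other forces, including the constraint force, are $O(r/\kappa^2)$ together with their derivatives. So as $j\to\infty$ the system approaches, smoothly, the motion in the potential $W$ on an affine $N$-plane.

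Let $F(x,\theta)$ be the final position and direction of motion. These $d$ coordinates determine the final point of $\Sigma$. In the rescaled variables, the derivatives of $F$ are bounded for small $\theta$. We claim that $\partial_\theta F$ is surjective at $\theta=0$, with a uniformly bounded right inverse. By compactness it suffices to prove surjectivity for the limiting systems. There the unperturbed orbit is a line with direction $e$ that enters and leaves $\{\Phi>0\}$. A covector annihilating the range is a pair of vectors $A,B$ in the plane, with $B\perp e$, such that along the line
\[
\int_0^{\sigma_1}\bigl((\sigma_1-\sigma)A+B\bigr)\cdot\nabla W\,d\sigma=0\qquad\text{for all }W=\Phi P .
\]
Take $P=\ell_1\ell_2$ with $\ell_1,\ell_2$ affine. Let $\ell_1$ vanish on the line, and let $\ell_2$ equal $((\sigma_1-\sigma)A+B)\cdot\nabla\ell_1$ there. The integral is $\int\Phi\ell_2^2\,d\sigma$, so $\ell_2$ vanishes on the line. Since $\ell_1$ is arbitrary, $B=0$ and $A$ is parallel to $e$. Now take $P=1$. The integral is $(A\cdot e)\int\Phi\,d\sigma$, so $A=0$. This proves the claim.

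Let $x,x'$ be admissible points of one $n$-cell. By the implicit function theorem there is a map $\Psi$ on a fixed ball about zero with $F(x',\Psi(\theta))=F(x,\theta)$ and $\|\Psi-\mathrm{id}\|_{C^1}=O(2^{-n}/r)$. The vector $\theta/\alpha$ has a fixed smooth density of compact support. Hence the laws of $\theta$ and $\Psi(\theta)$ differ in total variation by $O(2^{-n}/(r\alpha))\le r$. The same bound follows for $K(x,\cdot)$ and $K(x',\cdot)$.
\end{proof}

Redrawing a pulse is useful only if the orbit meets it once. We call $x$ \emph{isolated} if it is admissible and its orbit avoids $b(x)$ at all times in $[-T,T]\setminus[0,\Delta]$.

Say that two points $(q,p),(q',p')\in\Sigma$ \emph{cross} if $|q-q'|\le6\varrho r$ and $|p\pm p'|\ge\beta$ for both signs. If $|q-q'|\le6\varrho r$ and the points $x,x'$ do not cross, then $x'$ is within $2\beta$ of $x$ or of $Rx$.

\begin{lemma}\label{cross}
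For $x,x'\in\Sigma$, the set of $s\in[0,1]$ such that $x_s$ crosses some $x'_{s'}$, $s'\in[0,1]$, has length $O(\beta)$.
\end{lemma}

\begin{proof}
At a crossing, equality of the energies gives $(p+p')\cdot(p-p')=O(r)=o(\beta^2)$. Therefore
\[
|\sigma p-\sigma'p'|=\left|\tfrac{\sigma-\sigma'}2(p+p')+\tfrac{\sigma+\sigma'}2(p-p')\right|\ge\tfrac\beta2\sqrt{\sigma^2+\sigma'^2}.
\]
By Taylor's formula, any two crossings $(s,s')$ in a square of side $c\beta$ are within $O(r/\beta)$ of each other, if $c$ is small. We cover $[0,1]^2$ by $O(\beta^{-2})$ such squares and use $r/\beta^3=\beta$.
\end{proof}

\begin{lemma}\label{iso}
For almost every choice of the grids there are sets $\mathcal N_j$ of measure $O(\kappa)$ with the following property. For each $\eps>0$ and all large $j$, a point $x\notin\mathcal N_j$ is isolated if $x_\sigma\in G_\eps$ for some $|\sigma|\le\sqrt j$.
\end{lemma}

\begin{proof}
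Let $\mathcal N_j$ consist of the points that are not admissible, and of the points $x$ that cross some $x_s$ with $|s|\le T$. The points with $|p_0|<\kappa$ have measure $O(\kappa^N)$. The points near block boundaries have expected measure $O(r)$, so their measure is almost surely at most $\kappa$ for large $j$. The points with a crossing have measure $O(T\beta)$, by Lemma \ref{cross} and invariance.

Suppose that $x\notin\mathcal N_j$ is not isolated. By (\ref{mono}) there is $s$ with $c\kappa\le|s|\le T$ such that $x_s$ is within $2\beta$ of $x$ or of $Rx$. Then $|x_{s+\sigma}-x_\sigma|$ or $|x_{s-\sigma}-Rx_\sigma|$ is at most $2^{O(\sqrt j)}\beta$. For large $j$ this contradicts $x_\sigma\in G_\eps$.
\end{proof}

\begin{definition}
An \emph{experiment} $(Y,J,Z)$ of level $j$ consists of an interval $J=[a,a']$ with integer ends, possibly a single point, and two Borel functions $Y,Z$ of the path $(x_s)$. Here $Y$ depends only on times $s\le a$, and $Z$ only on times $s\ge a'+1$. All the times involved lie in an interval of length $T$, and $(Y,Z)$ has at most $2^T$ values. As functions of the path, $Y$ and $Z$ do not depend on $\omega$. A cell is recorded by the name of its cube.
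\end{definition}

We will use one list of experiments, described in Sections \ref{S5} and \ref{S6}. It does not depend on $\omega$, and it has at most $T$ members of each large level. Some members refer to the reversed flow, for which this whole section is repeated. If a set of measure $O(\kappa^c)$, $c>0$, is attached to each experiment, then almost every point lies in only finitely many of these sets.

For measures on a finite set we write $\mu\le\nu+O(\eps)$ if $(\mu-\nu)^+$ has total mass $O(\eps)$. Substochastic matrices preserve this relation.

Let $\pi$ be the uniform probability on $J$. If the orbit jumps according to $K_n$ at a time $\tau$ drawn from $\pi$, the outcome of the experiment has the law
\[
P_n(y,z)=\int\pi(d\tau)\int_{\{Y=y\}}K_n\bigl(x_\tau,\phi_\tau\{Z=z\}\bigr)\,m(dx).
\]
The next lemma compares true orbits with these broken ones. It is the central estimate.

\begin{lemma}\label{LLN}
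For almost every $(\omega,E)$ and almost every choice of the grids, all but finitely many experiments in the list have the following property. There are sets $\mathcal H(y,z)$, each of at most $1/(\kappa r)$ balls, such that for all $n\ge j^3$,
\begin{equation}\label{dom}
(m\otimes\pi)\{(x,\tau)\text{ is free},\ Y=y,\ Z=z\}\le P_n(y,z)+O(\kappa^{1/3})
\end{equation}
as measures in $(y,z)$. Here $(x,\tau)$ is called \emph{free} if $x_\tau$ is isolated and $b(x_\tau)\notin\mathcal H(Y(x),Z(x))$.
\end{lemma}

\begin{proof}
By Fubini's theorem we may fix $E$ and the grids. In this proof we use $m_E$ in place of $m$. Its mass is bounded uniformly in $\omega$, and it is invariant even if $E$ is a critical value. Only finitely many balls matter. Let $\E_b$ denote the average over $\omega_b$ and put $\partial_b=1-\E_b$. These are commuting orthogonal projections in $L^2$ of the coefficients.

Fix $(y,z)$ and let $P=P(y,z)=m_E\{Y=y,Z=z\}$. Define
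\[
w_b=(m_E\otimes\pi)\{Y=y,\ Z=z,\ x_\tau\text{ is isolated},\ b(x_\tau)=b\},
\]
so that $\sum_bw_b\le P$. Let $w_b^{b'}$ be the part of $w_b$ that comes from orbits avoiding the ball $b'$ during $[\tau-T,\tau+T]$. It does not depend on $\omega_{b'}$, because those orbit segments and their Liouville measure do not. An orbit segment meets $O(T/r)$ balls, so
\[
\sum_{b'}(w_b-w_b^{b'})=O(T/r)\,w_b .
\]
For a number $\lambda>0$ put $f_b=\min\{w_b,\kappa r\lambda\}$ and $\Xi_\lambda=\sum_b\partial_bf_b$. Since $\min\{w_b^{b'},\kappa r\lambda\}$ does not depend on $\omega_{b'}$,
\[
\E(\partial_{b'}f_b)^2\le\E\bigl(f_b-\min\{w_b^{b'},\kappa r\lambda\}\bigr)^2\le\kappa r\lambda\,\E(w_b-w_b^{b'}).
\]
We now use a relative of the Efron--Stein inequality \cite{ES}, the discrete form of the usual bound for a Skorokhod integral:
\[
\E\,\Xi_\lambda^2=\sum_{b,b'}\E\bigl[(\partial_{b'}\partial_bf_b)(\partial_b\partial_{b'}f_{b'})\bigr]
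\le\sum_{b,b'}\E(\partial_{b'}f_b)^2=O(\kappa T\lambda)\,\E P .
\]
Sum $\Xi_\lambda^2/\lambda$ over all $(y,z)$ and all powers of two $\lambda\in[2^{-2T},2^T]$. This sum has mean $O(\kappa T^2)$. By the Borel--Cantelli lemma it is almost surely at most $\kappa^{2/3}$ for all but finitely many experiments. Fix such an $\omega$ and such an experiment.

The outcomes with $P<2^{-2T}$ have total mass at most $2^{-T}$. For them we take $\mathcal H$ empty. For each other outcome choose $\lambda\in[P,2P)$ and let $\mathcal H=\{b:w_b>\kappa r\lambda\}$. This set has at most $1/(\kappa r)$ members. The free mass is
\[
\sum_{b\notin\mathcal H}w_b\le\sum_bf_b\le\sum_b\E_bw_b+|\Xi_\lambda| .
\]
By the Cauchy--Schwarz inequality, the sum of $|\Xi_\lambda|$ over the outcomes is $O(\kappa^{1/3})$.

It remains to interpret $\E_bw_b$. Let $\omega'$ differ from $\omega$ only in $b$. Consider an $\omega'$-orbit whose point $x'$ at time $\tau$ is isolated, with $b(x')=b$. Then $x'$ also lies on the energy surface of $\omega$. During $[\tau-T,\tau]$ the orbit follows the $\omega$-orbit through $x'$. During $[\tau+\Delta,\tau+T]$ it follows the $\omega$-orbit through $\phi_{-\Delta}\phi'_\Delta x'$. Average over $\omega'_b$, drop the condition of isolation, and sum over $b$. Since $\Delta<1$, the result is $P_n(y,z)$ with $K$ in place of $K_n$. By Lemma \ref{kernel}, replacing $K$ by $K_n$ costs $O(r)$.
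\end{proof}

From now on we fix $\omega$, a regular energy $E$ and the grids so that Lemmas \ref{iso} and \ref{LLN} hold. Probability refers to $m$.

\section{Time evolution of entropy}\label{S5}

Call an experiment \emph{long} if $|J|\ge j^2$ and the distance from $0$ to $J$ is at most $|J|$. We show that the two observations in a long experiment are either nearly independent or nearly determine the itinerary between them. The counting of words in the proof is in the spirit of \cite{OW}.

\begin{proposition}\label{dich}
For almost every $x\in\Sigma_+$, every $\xi$ from Lemma \ref{lower} and every $\eps>0$, all but finitely many long experiments in the list satisfy at $x$ at least one of
\[
\mathrm{(A)}\quad I(Y,Z)\ge I(Y)+I(Z)-j^4,\qquad\qquad
\mathrm{(B)}\quad I(\xi_J|Y,Z)\le\eps|J| .
\]
\end{proposition}

\begin{proof}
We may fix $\xi$ and $\eps$. Choose $\delta>0$ so that a Hamming ball of radius $5\delta t$ in the $\xi$-words of length $t$ has at most $2^{\eps t/4}$ members.

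\emph{Step 1: many free times imply} (A). Take $n=j^3$. The $n$-cells of measure less than $2^{-j^4/2}$ have total measure $O(\kappa)$. On all other cells, $mK_n\le m$ gives $K_n(x,\cdot)\le2^{j^4/2}m$. Hence
\[
P_n(y,z)\le2^{j^4/2}\,m\{Y=y\}\,m\{Z=z\}+O(\kappa).
\]
If (A) fails at $(y,z)$, then $m\{Y=y\}m\{Z=z\}<2^{-j^4}m\{Y=y,Z=z\}$. So by (\ref{dom}), the free pairs $(x,\tau)$ at which (A) fails have measure $O(\kappa^{1/3})$. Therefore, for almost every $x$ and all but finitely many experiments, (A) holds or the free times fill less than a fraction $\delta$ of $J$.

\emph{Step 2: few orbits can stay in a set $\mathcal H$ of at most $1/(\kappa r)$ balls.} Call $x'\in\Sigma$ \emph{trapped} if $x'_s$ is admissible and $b(x'_s)\in\mathcal H$ for at least half of the times $s\in[0,1]$. Call $x'$ and $x''$ \emph{separated} if $x'_s$ is farther than $2\beta$ from both $x''_{s'}$ and $Rx''_{s'}$ for all $s,s'\in[0,1]$.

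Suppose that there are $M=\lceil\kappa^{-4}\rceil$ pairwise separated trapped points. Whenever two of their unit orbit segments are assigned the same ball, the corresponding points cross. By Lemma \ref{cross}, deleting these times removes a length $O(M\beta)<1/4$ from each segment. What remains has total length at least $M/4$, and different segments now use different balls. By (\ref{mono}), one segment is assigned a given ball for a time $O(r/\kappa^2)$. So $M=O(\kappa^{-3})$, a contradiction.

Thus a maximal separated family of trapped points $x^i$ has fewer than $M$ members. Every trapped point is within $O(\beta)$ of some $\phi_sx^i$ or $\phi_sRx^i$ with $|s|\le2$. Round $s$ to a multiple of $\kappa$, and put $\ell=\lfloor j^{2/3}\rfloor$. We have $2^{O(\ell)}\beta<\kappa$. So we obtain at most $\kappa^{-6}$ reference orbits, such that the orbit of each trapped point stays within $O(\kappa)$ of one of them during $[-\ell,\ell]$.

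\emph{Step 3: few free times imply} (B). Birkhoff's theorem applies to the intervals of long experiments. Together with Lemmas \ref{return} and \ref{iso}, and Markov's inequality for the time spent in $\mathcal N_j$, it shows that for almost every $x\in\Sigma_+$ the fraction of $\tau\in J$ with $x_\tau$ not isolated tends to zero. The fraction of integers $i\in J$ with $x_i$ within $O(\kappa)$ of the boundary of $\xi$ also tends to zero.

Suppose that the free times fill less than a fraction $\delta$ of $J$. For large $j$, all times outside a fraction $2\delta$ then have $b(x_\tau)\in\mathcal H(Y,Z)$. So $x_i$ is trapped for all but $4\delta|J|$ of the times $i$ in the itinerary. Cut $J$ into pieces of length $\ell$, the last one possibly shorter. In each piece that has a trapped time, record one such time and its reference orbit. Given $(Y,Z)$, the number of possible records is at most
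\[
(1+\ell\kappa^{-6})^{|J|/\ell+1}=2^{o(|J|)} .
\]
The record predicts all but $5\delta|J|$ symbols of $\xi_J$. So $\xi_J$ belongs to a list of at most $2^{\eps|J|/2}$ words determined by $(Y,Z)$. Rule (ii) with $\lambda=j$ gives (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We put in the list the experiments $(X_0,[0,t-1],X_t)$ of level $j=\lfloor t^{1/8}\rfloor$, for all large $t$ and all $n\le t^2$. Let $t/n\to s$, and apply Proposition \ref{dich} on $\Sigma_+$. In case (A),
\[
I(X_t|X_0)\ge I(X_t)-\sqrt t\ge dn-o(n).
\]
In case (B), the chain rule, rule (iii) and (\ref{Lc}) give, in probability,
\[
I(X_t|X_0)=I(\xi_{[0,t]},X_t|X_0)-I(\xi_{[0,t]}|X_0,X_t)\ge(h_\xi-\eps)t-o(t).
\]
Let $\eps\to0$ and $h_\xi\to h$, and use Lemma \ref{upper}, which also covers the set $\{h=0\}$. We find that $I(X_t|X_0)/n\to\min\{sh,d\}$ in probability. Rule (ii) makes these functions uniformly integrable, so they converge in $L^1$. This is the first assertion. The second follows because $S_n$ is the average of $I(X_t|X_0)$ over $n$-cells, and averaging over $n$-cells tends strongly to the identity in $L^1$.
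\end{proof}

\section{Loss of the remaining information}\label{S6}

For Theorem \ref{T2} the errors must tend to zero. So we need a prescribed time at which nearly every orbit is free.

Consider an experiment $(Y,\{\tau\},Z)$ whose level $j$ is an eighth power. Let $Y$ depend on times up to $a$, and $Z$ on times from $a'$ on, where $a<\tau<a'$. Put
\[
J_1=[a,\tau-1],\qquad J_2=[\tau,a'-1],\qquad C_\tau=[x_\tau]_{2j}.
\]
Whenever we put this experiment in the list, we add the four experiments
\[
(Y,J_1,C_\tau),\quad(C_\tau,J_2,Z),\quad(Y,J_1,(C_\tau,Z)),\quad((Y,C_\tau),J_2,Z)
\]
of level $j^{1/8}$. In all our applications they are long. Call $x$ \emph{good} if $x_\tau$ is isolated at level $j$ and
\begin{equation}\label{three}
I(Y,C_\tau,Z)\ge I(Y)+I(C_\tau)+I(Z)-2\sqrt j .
\end{equation}

\begin{lemma}\label{jump}
\emph{(a)} For large $j$ and $n\ge j^3$ there is a substochastic matrix $M$ from $n$-cells to values of $Z$ such that $\sum_Cm(C)M(C,z)\le m\{Z=z\}$ and
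\[
m\{\text{good},\,Y=y,\,Z=z\}\le\sum_Cm\{Y=y,\,[x_\tau]_n=C\}\,M(C,z)+O(\kappa^{1/3}).
\]
\emph{(b)} Fix $\xi$ and $\eps>0$. For almost every $x\in\Sigma_+$ and all but finitely many of these experiments, (\ref{three}) holds at $x$ provided that
\begin{equation}\label{crit}
\begin{gathered}
I(\xi_{J_1}|Y,C_\tau)>\eps|J_1|,\qquad I(\xi_{J_2}|C_\tau,Z)>\eps|J_2|,\\
\text{and}\quad I(\xi_{J_i}|Y,C_\tau,Z)>\eps|J_i|\ \text{ for at least one }i .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
(a) The cell $C_\tau$ determines admissibility and the ball $b(x_\tau)$. The projection of $m$ to $Q$ has bounded density, so the points assigned to a given ball have measure $O(r^N)$. Where (\ref{three}) holds, the joint probability of $(Y,C_\tau,Z)$ is at most $\kappa^{-2}$ times the product of the three separate probabilities. So the good points with $b(x_\tau)\in\mathcal H(Y,Z)$ have measure $O(\kappa^{-2}r^N/(\kappa r))$. This is $O(\kappa)$ because $N\ge2$. All other good points are free at $\tau$. Now apply (\ref{dom}) and Lemma \ref{kernel}, with $M(C,z)=K_n(C,\phi_\tau\{Z=z\})$.

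(b) By Proposition \ref{dich}, (A) holds for the first two auxiliary experiments and for one of the last two. Each has the error $\sqrt j$. Adding two of these inequalities gives (\ref{three}).
\end{proof}

Part (a) replaces a fine and distant observation by a coarser and nearer one. We now repeat this step on both sides of time zero. Put
\[
L_k=2^{2^k},\qquad t_k=(-1)^kL_{k+2},\qquad\widehat X_k=[x_{t_k}]_{L_k}\qquad(k\ge7),
\]
so that $L_{k+1}=L_k^2$.

\begin{proposition}\label{sparse}
Up to a null set, $\Sigma_+$ is a union of at most countably many flow-invariant sets $\Gamma$ of positive measure, on each of which $\phi_1$ is ergodic. For each of them, as $k\to\infty$,
\[
\sum_{C,C'}\left|m\bigl(\Gamma\cap\{\widehat X_{k-1}=C,\ \widehat X_k=C'\}\bigr)-\frac{m(\Gamma\cap C)\,m(\Gamma\cap C')}{m(\Gamma)}\right|\to0 .
\]
\end{proposition}

\begin{proof}
We may assume that $m(\Sigma_+)>0$. Let $O_k$ be the list of the $L_k$-cells of $x_{t_k+s}$ for integers $|s|\le k$. Put
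\[
\tau_k=(-1)^kL_{k+1},\qquad j_k=L_{k-4},\qquad U_k=[x_{\tau_k}]_{j_k^3}.
\]
Let $\iota_k\in\{0,1\}$ record whether $x_{\tau_k}$ is isolated at level $j_k$, using the reversed flow when $k$ is odd. Define
\[
Y_k=\bigl((O_i)_{i\le k-1},\ (U_i)_{i\le k-2},\ U_{k+1},\ (\iota_i)_{i\le k-11}\bigr),\qquad Z_k=(O_k,U_{k+2}).
\]
For even $k$, $Y_k$ depends on times up to $L_k+k$, and $Z_k$ on times from $L_{k+2}-k$ on. Here we used that $\iota_i$ involves only times within $j_i^{10000}\le L_{i+10}$ of $\tau_i$. For odd $k$ the same holds with time reversed. We put $(Y_k,\{\tau_k\},Z_k)$ in the list at level $j_k$, for large $k$. Its auxiliary experiments have level $L_{k-7}$, and all times are $O(L_{k-7}^{1024})$, so the size conditions hold.

\emph{Step 1: almost every $x\in\Sigma_+$ is good for all large $k$.} The logarithm of the number of values of $(Y_k,C_{\tau_k},Z_k)$ is $O(kL_k)$. The intervals $J_1,J_2$ have lengths asymptotic to $L_{k+1},L_{k+2}$, and each lies at distance $o(|J_i|)$ from zero. By (\ref{La}) and rule (iii), each information in (\ref{crit}) is at least $(h_\xi-o(1))|J_i|$ almost everywhere. Almost every $x\in\Sigma_+$ has $h_\xi(x)>0$ for some $\xi$. So (\ref{three}) holds for large $k$.

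For isolation, fix $\eps$ and let $g(x)=\inf\{|\sigma|:x_\sigma\in G_\eps\}$. If $x\in G_\eps$, then $g(x_{\tau_k})\le|\tau_k|$. By invariance,
\[
\sum_km\{x\in G_\eps:\ g(x_{\tau_k})>\sqrt{j_k}\}\le\sum_km\{L_{k-5}<g\le L_{k+1}\}\le6 .
\]
The Borel--Cantelli lemma and Lemmas \ref{return} and \ref{iso} complete this step.

\emph{Step 2: the even and odd observations are almost conditionally independent.} Fix $k_0$. Let $F_k$ be the set of points of $\Sigma$ that are good at all stages from $k_0$ to $k$, and let $F_\infty=\bigcap F_k$. Goodness at stage $i$ is determined by $Y_i,U_i,Z_i,\iota_i$. Hence $F_{k-11}$ is determined by $Y_k$.

Let $\nu_k$ be the law of $((O_i)_{i\le k},U_{k+1},U_{k+2})$ under the restriction of $m$ to $F_k$. Apply Lemma \ref{jump}(a) with $n=j_k^3$, keep only the values of $Y_k$ that belong to $F_{k-11}$, and sum over the unused coordinates. We get
\begin{equation}\label{rec}
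\nu_k\le\nu_{k-1}M_k+O\bigl(2^{-\sqrt{j_k}/3}+m(F_{k-11}\setminus F_{k-1})\bigr).
\end{equation}
The matrix $M_k$ replaces the coordinate $U_k$ by $(O_k,U_{k+2})$, with probabilities that depend only on $U_k$. We may increase its entries to make it stochastic. Since the sets $F_k$ decrease, the errors in (\ref{rec}) are summable. Iterating,
\[
\nu_k\le\nu_{k_1}M_{k_1+1}\cdots M_k+O(\eps_{k_1})\qquad(k>k_1),
\]
where $\eps_{k_1}\to0$ as $k_1\to\infty$.

Let $O^+$ and $O^-$ be the infinite sequences of the $O_k$ with even and with odd $k$. In the Markov chain on the right, $O^-$ and $O^+$ are independent given the state at stage $k_1$, and this state has finitely many values. So the law of $(O^-,O^+)$ on $F_\infty$ is bounded by a finite sum of product measures, up to a mass $O(\eps_{k_1})$. This holds on cylinder sets and hence on Borel sets.

Let $k_1\to\infty$ and then $k_0\to\infty$, and use Step 1. The law of $(O^-,O^+)$ on $\Sigma_+$ is absolutely continuous with respect to a countable sum of product measures, and hence with respect to a single product measure. Its density vanishes almost everywhere where one of the marginal densities does. So it is absolutely continuous with respect to the product of its own marginals. Thus there is $\mathcal D\in L^1(\Sigma_+\times\Sigma_+)$ such that
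\begin{equation}\label{dens}
\int_{\Sigma_+}f^-f^+\,dm=\iint f^-(x)f^+(x')\,\mathcal D(x,x')\,dm(x)\,dm(x')
\end{equation}
for all bounded functions $f^\pm$ of $O^\pm$.

\emph{Step 3: identifying the limit.} We work on $\Sigma_+$, modulo null sets. The use of tails below is classical in the theory of mixing sequences \cite{Bradley}. Let $\mathcal T^+_k$ and $\mathcal T_k^-$ be the $\sigma$-algebras generated by the $\widehat X_i$ with $i\ge k$ even and odd, respectively. Put $\mathcal T^\pm=\bigcap_k\mathcal T_k^\pm$. Let $\mathcal S^\pm$ be generated by all integer time translates of $\mathcal T^\pm$. By the definition of $O_k$, we have $\mathcal S^\pm\subset\sigma(O^\pm)$.

A bounded eigenfunction $f$ of $\phi_1$ is a unimodular multiple of $f(x_{t_k})$. So its $L^2$ distance from the functions of $\widehat X_k$ tends to zero. Hence the $\sigma$-algebra $\mathcal K$ generated by these eigenfunctions, including the invariant functions, lies in both $\mathcal T^+$ and $\mathcal T^-$.

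The $\sigma$-algebra $\mathcal K$ is purely atomic. Otherwise a set $A$ of positive measure could be cut into arbitrarily small sets $A_i\in\mathcal K$, and (\ref{dens}) would give $m(A)=\sum_i\int_{A_i\times A_i}\mathcal D\to0$. The flow permutes the atoms $\Gamma$ of $\mathcal K$. Since $m(\Gamma\cap\phi_s\Gamma)$ is continuous in $s$, it fixes each of them. All bounded eigenfunctions are constant on $\Gamma$, so $\phi_1$ is weakly mixing there. Hence $\phi_1\times\phi_1$ is ergodic on each $\Gamma\times\Gamma'$.

By (\ref{dens}) and the uniqueness of densities, the conditional expectation of $\mathcal D$ given $\mathcal S^-\otimes\mathcal S^+$ is invariant under $\phi_1\times\phi_1$. So it is constant on each $\Gamma\times\Gamma'$. Taking $f^-=1_\Gamma$ and $f^+=1_{\Gamma'}$ in (\ref{dens}) shows that it equals
\[
\mathcal D_{\rm eq}=\sum_\Gamma1_{\Gamma\times\Gamma}/m(\Gamma).
\]
This is then also the conditional expectation given $\mathcal T^-\otimes\mathcal T^+$. Conditional expectations given $\mathcal T_k^-\otimes\mathcal T_k^+$ converge in $L^1$ to those given $\mathcal T^-\otimes\mathcal T^+$. For product functions this is the reverse martingale theorem, and it extends by density. So those of $\mathcal D$ converge to $\mathcal D_{\rm eq}$. Together with (\ref{dens}), this proves the proposition.
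\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The components are given by Proposition \ref{sparse}. Fix one, $\Gamma$, and write $h=h_\Gamma$. Let $\Gamma_n$ be a union of $n$-cells with $m(\Gamma\triangle\Gamma_n)\to0$.

Suppose first that $t\le(1-\eps)t_*$. By Lemma \ref{upper}, for all $x\in\Gamma$ outside a set of measure $o(1)$, the distribution $a_t([x]_n,\cdot)$ gives mass $1-o(1)$ to a set of at most $2^{(1-\eps/2)dn}$ cells. These cells have total measure $o(1)$. This proves the first limit.

For the second, let $t\to\infty$ and take
\[
n=\left\lfloor\frac{ht}{(1+\eps)d}\right\rfloor,\qquad X^-=[x_{-\lfloor t/2\rfloor}]_n,\qquad X^+=[x_{\lceil t/2\rceil}]_n .
\]
Let $k$ be the even integer with $L_{k+3}\le t<L_{k+5}$, so that $|t_{k-1}|\le t_k\le\sqrt t$. We use two experiments of level $L_{k-3}$:
\[
(X^-,\{t_k\},X^+),\qquad\text{and}\qquad(\widehat X_k,\{t_{k-1}\},X^-)\ \text{ for the reversed flow.}
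\]
To keep the list independent of $\omega$, we include them for all $n\le t^2$. Their auxiliary experiments have level $L_{k-6}$, and $t<L_{k-6}^{2048}$. So the bounds on size and number hold. This completes the list.

We claim that in both experiments all points of $\Gamma$ outside a set of measure $o(1)$ are good. Isolation follows from Lemmas \ref{return} and \ref{iso} and invariance. The function $h_\xi$ is constant on $\Gamma$. Choose $\xi$ with $c:=h_\xi-h/(1+\eps)>0$. Let $J_1,J_2$ be the intervals of the first experiment. Both have length $t/2+o(t)$. Since $N-1<d/2$, the bound (\ref{Lb}), applied forward from $X^-$ and backward from $X^+$, gives
\[
I(\xi_{J_1}|X^-)\ge ct/2-o(t),\qquad I(\xi_{J_2}|X^+)\ge ct/2-o(t)
\]
in probability on $\Gamma$. By (\ref{Lc}) and rules (i)--(iii),
\[
I(\xi_{J_1}|X^-,X^+)+I(\xi_{J_2}|X^-,X^+)\ge h_\xi t-dn-o(t)\ge ct-o(t).
\]
Conditioning also on $C_\tau$ or $\widehat X_k$ changes these quantities by $o(t)$. So the first experiment satisfies (\ref{crit}) with the constant $c/2$.

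In the second experiment, the interval next to $X^-$ differs from $J_1$ by $o(t)$ symbols. So it satisfies both of the inequalities in (\ref{crit}) that involve it. The other interval joins $t_{k-1}$ to $t_k$. Its inequality follows from (\ref{La}), because $(\widehat X_k,C_\tau)$ has $2^{o(t_k)}$ values. Lemma \ref{jump}(b) now proves the claim.

Apply Lemma \ref{jump}(a) to the two experiments, at the resolutions $L_k$ and $L_{k-1}$. In each, keep only the values of $Y$ in the union of cells that approximates $\Gamma$. As $\Gamma$ is invariant, this restricts both sides to $\Gamma$, up to a mass $o(1)$. Write $\mathrm{Law}_\Gamma$ for the law under the restriction of $m$ to $\Gamma$. We obtain
\[
\mathrm{Law}_\Gamma(X^-,X^+)\le\mathrm{Law}_\Gamma(\widehat X_{k-1},\widehat X_k)\,(M^-\otimes M^+)+o(1),
\]
where $mM^\pm\le m$. By Proposition \ref{sparse}, on pairs of $n$-cells,
\[
\mathrm{Law}_\Gamma(X^-,X^+)\le\frac{m\otimes m}{m(\Gamma)}+o(1).
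\]
The left side has total mass $m(\Gamma)$, and both sides give mass $m(\Gamma)+o(1)$ to $\Gamma_n\times\Gamma_n$. Therefore
\begin{equation}\label{final}
\sum_{C,C'}\left|m(\Gamma\cap C\cap\phi_{-t}C')-\frac{m(\Gamma\cap C)\,m(\Gamma\cap C')}{m(\Gamma)}\right|\to0\qquad(t\to\infty).
\end{equation}

Merging cells does not increase this sum. So (\ref{final}) holds uniformly for all smaller $n$, that is, whenever $t\ge(1+\eps)t_*$. Finally, replacing $m(\Gamma\cap C\cap\phi_{-t}C')$ by $m(\Gamma\cap C)\,a_t(C,C')$ turns the sum into $2\int_\Gamma\delta_n\,dm$. The error in this replacement is at most the $L^1$ distance between $1_\Gamma$ and its average over $n$-cells. This tends to zero as $n\to\infty$, independently of $t$.
\end{proof}

\section{Summary}

We studied confined mechanical systems with $N\ge2$ degrees of freedom, for almost every smooth potential of the form (\ref{V}) and almost every energy. To leading order in the precision $n$, the entropy of a typical initial cell grows at the Kolmogorov--Sinai rate until it reaches $(2N-1)n$. This also determines the information capacity of \cite{Kim} for these systems, at times proportional to $n$. On the chaotic region, the coarse-grained distribution reaches the equilibrium of its ergodic component abruptly, at the time $(2N-1)n/h$.

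The results are asymptotic in the precision, so they are compatible with the deviations at finite resolution reported in \cite{FPV}. The proofs give no computable bound on the error terms. They do not decide whether a given potential obeys the law, or whether its chaotic region has positive measure.

\end{document}
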